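\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\aL}{\alpha^{L}}
\newcommand{\aH}{\alpha^{H}}
\newcommand{\kH}{\kappa^{H}_{\min}}
\newcommand{\kL}{\kappa^{L}_{\max}}
\newcommand{\kP}{\kappa^{\mathrm{pool}}}

\begin{document}

\begin{frontmatter}

\title{Universalization and Credible Fiscal Reform:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the fiscal signaling model of Mu\~noz-Sobrado (2025), an elite privately observes a two-state Markov value of public spending and chooses between provision and rents, and taxpayers with Homo Moralis preferences respond. The main result of that paper divides the degree of morality into three regions in the weak high state, where morality is what can make provision pay. I give a short, self-contained proof under the same assumptions. One bound on the elite's per-period payoff delivers the first two regions, pooling at rents and separation, for arbitrary off-path beliefs. One identity shows that the third region contains no degree of morality in $[0,1]$. The claims about that region are also proved without this restriction, in the two-action game that the source solves. In that game, the source's uniqueness corollary holds if the elite is myopic or the states are independent, but an example shows that it fails in general.
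\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

When can a self-interested elite convince taxpayers that public spending is worth paying for? \citet{munoz2025}, henceforth MS, studies this question for citizens who give weight $\kappa$ to what would happen if everyone reported income as they do. The main result, Proposition~4.1 of MS, concerns the \emph{weak high state}. There the low value of the public good is below the citizens' share of diverted revenue, and the high value lies between that share and the elite's. Both types of elite take rents when $\kappa$ is low, and provision signals the high value when $\kappa$ is intermediate. Above a second threshold the low type wants to imitate.

The proof in MS first reduces the infinite-horizon game to its stage game. It does so by checking one-shot deviations in three equilibrium configurations, one of which requires following beliefs after a deviation. It also computes the beliefs selected by the D1 criterion, and then solves the incentive constraints in several subcases.

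This paper replaces that argument with two observations. First, whatever citizens believe, the elite cannot earn more in a period than the better of two payoffs: rents, and provision under the most favorable belief. In the first two regions the proposed strategy earns exactly this ceiling in every period. It is therefore optimal, and neither continuation values nor off-path beliefs need to be computed.

Second, the upper threshold exceeds one exactly when the two values of the public good sum to less than one. In the weak high state they always do. Since MS defines $\kappa$ to lie in $[0,1]$, the first two regions exhaust the model. So that nothing rests on this vacuity, I also prove the claims about the third region without the bound $\kappa\le1$, in the two-action game solved by MS.

Theorem~\ref{thm:main} states the result, and \ref{app:main} contains its proof. No result of MS is used. The same bound gives the static allocation rule, and it shows that the first two regions survive when the tax rate and interior allocations can also serve as signals. The uniqueness claim in Corollary~4.2 of MS is a separate statement, and it needs an extra hypothesis. I prove it for a myopic elite or independent states, and give a counterexample with a patient elite and persistent states.

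\paragraph*{Related literature}
The model and all threshold formulas are due to MS, which combines the fiscal framework of \citet{besley2020} with the preferences of \citet{alger2013}. I know of no proof of the characterization other than the one in MS. Three remarks made there reappear below: the static objective is a ratio of affine functions, a deviation from rents can be tested at the most favorable belief, and beliefs have no memory under separation or independent states.

The other ingredients are also familiar. Lemma~\ref{lem:average} is the classical mediant inequality. The separating region is an instance of the no-envy case of the \citet{spence1973} model, in which the complete-information outcome is already incentive compatible \citep[Section~4.2]{gibbons1992}. Bounding equilibrium payoffs from below by what a player can guarantee is standard in repeated games \citep{mailath2006}. The counterexample uses the gradual recovery of trust under a hidden Markov type, a mechanism studied by \citet{phelan2006}. What I add is the use of a per-period ceiling in place of the dynamic reduction, the emptiness of the third region, and the counterexample.

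Section~\ref{sec:baseline} sets up the model and the payoff bound. Sections~\ref{sec:static} and~\ref{sec:dynamics} treat complete and asymmetric information. Section~\ref{sec:discussion} matches the statements to those of MS, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Baseline Model}\label{sec:baseline}

\subsection{Policy and institutions}

An elite governs a unit mass of citizens, each with income one. A policy $(t,g)\in[0,1]^2$ consists of a tax rate and the share of revenue spent on a public good, whose marginal value is $\alpha>0$. The remaining revenue is split between the elite and the citizens in proportions
\[
\theta=\frac{1}{1+\sigma},\qquad s=\sigma\theta,
\]
where $\sigma\in(0,1)$ measures institutional strength. Thus $0<s<\theta$ and $s+\theta=1$. The elite's payoff is revenue times $\alpha g+\theta(1-g)$.

\subsection{Compliance under universalization}

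A citizen who reports $\tilde w\ge0$ pays $t\tilde w$ in tax and bears a misreporting cost $\frac c2(\tilde w-1)^2$, with $c>0$. She gives weight $\kappa$ to the public good and transfers that would result if everyone copied her report. MS takes $\kappa\in[0,1]$. I require only $\kappa\ge0$.

Let $p$ be her expectation of $\alpha$ and put $\varphi=gp+(1-g)s$. Up to terms that she takes as given, her expected utility is
\[
-(1-\kappa\varphi)\,t\tilde w-\tfrac c2(\tilde w-1)^2 .
\]
She therefore reports $\max\{0,\,1-t(1-\kappa\varphi)/c\}$. When $\kappa\varphi<1$, revenue $t\tilde w$ is at most
\begin{equation}\label{eq:T}
T(\varphi)=\frac{c}{4(1-\kappa\varphi)},
\end{equation}
with equality only at the Laffer rate $t=2T(\varphi)$. This rate is below one when $\kappa\varphi<1-c/2$. The function $T$ is nondecreasing.

At the Laffer rate, provision ($g=1$) pays the elite $\alpha T(p)$. Rents ($g=0$) pay
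\[
R=\theta\,T(s),
\]
which depends on neither $\alpha$ nor $p$.

\begin{lemma}[Averaging]\label{lem:average}
Suppose $\kappa\max\{p,s\}<1$. The elite's payoff from $(t,g)$ is at most
\begin{equation}\label{eq:average}
(1-\omega)R+\omega\,\alpha T(p),\qquad \omega=\frac{g(1-\kappa p)}{1-\kappa\varphi}\in[0,1],
\end{equation}
with equality only at the Laffer rate, where it is attained. The weight $\omega$ is $0$ only at $g=0$ and $1$ only at $g=1$. Moreover,
\begin{equation}\label{eq:sign}
\alpha T(p)-R\quad\text{has the sign of}\quad \kappa\theta(p-\sigma\alpha)-(\theta-\alpha).
\end{equation}
\end{lemma}

Every threshold below is the value of $\kappa$ at which \eqref{eq:sign} vanishes for some pair $(\alpha,p)$.

\section{The static framework}\label{sec:static}

In the static game $\alpha$ is public, so $p=\alpha$. The elite chooses a policy and citizens then report. The following is Proposition~3.1 of MS.

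\begin{proposition}[Allocation under complete information]\label{prop:static}
Let $\kappa\alpha<1-c/2$.
\begin{enumerate}
\item If $\alpha>\theta$, the elite chooses $g=1$.
\item If $s<\alpha\le\theta$, it chooses $g=0$ for $\kappa<\bar\kappa$ and $g=1$ for $\kappa>\bar\kappa$, and is indifferent at $\bar\kappa$, where
\begin{equation}\label{eq:kbar}
\bar\kappa=\frac{\theta-\alpha}{\alpha\theta(1-\sigma)}=1+\frac{1/\alpha-2}{1-\sigma}\in[0,1/\alpha).
\end{equation}
\item If $\alpha\le s$, it chooses $g=0$.
\end{enumerate}
Furthermore, $\partial\bar\kappa/\partial\alpha<0$, and $\partial\bar\kappa/\partial\sigma$ has the sign of $\frac12-\alpha$.
\end{proposition}

\section{Dynamics and asymmetric information}\label{sec:dynamics}

\subsection{Environment and timing}

In each period $n=0,1,\dots$ the elite privately observes $\alpha_n\in\{\aL,\aH\}$ and chooses a policy, and citizens report as in Section~\ref{sec:baseline}. The state follows an exogenous Markov chain. It is high with probability $q^H$ after a high state and with probability $q^L\le q^H$ after a low one. The chain starts from a stationary distribution that gives $\aH$ probability $\rho\in(0,1)$. Write $\bar\alpha=\rho\aH+(1-\rho)\aL$. The elite discounts by $\delta\in[0,1)$.

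\begin{assumption}\label{ass:main}
$0<\aL<s<\aH$ and $\kappa\aH<1-c/2$.
\end{assumption}

Citizens learn only from policies. If their posterior on $\aH$ is $\pi_n$, then $p_n=\pi_n\aH+(1-\pi_n)\aL$, and their next prior is $q^L+(q^H-q^L)\pi_n$.

The proofs in MS concern the \emph{binary game}. In it the elite chooses $g\in\{0,1\}$, the tax is set at the Laffer rate, and the payoff is $R$ or $\alpha_nT(p_n)$. I also consider the \emph{full game}, in which the elite chooses any $(t,g)\in[0,1]^2$ and citizens may draw inferences from both coordinates. In the full game, rents means the policy $(2T(s),0)$ and provision means $(2T(\aH),1)$.

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium consists of a rule assigning a policy to each current state, together with beliefs, such that after every history:
\begin{enumerate}
\item the rule is optimal for the elite among all strategies, including history-dependent ones;
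\item a policy assigned to one type reveals that type, and a policy assigned to both leaves the prior unchanged;
\item beliefs after an unused policy satisfy the D1 criterion.
\end{enumerate}
\end{definition}

The D1 criterion \citep{banks1987} is applied period by period, as in Appendix~A.2 of MS. For an unused policy, let $D(\alpha)$ be the set of $p\in[\aL,\aH]$ at which it pays type $\alpha$ strictly more than that type's current equilibrium payoff. Define $D^0(\alpha)$ in the same way with a weak inequality. Type $\alpha$ receives probability zero if $D^0(\alpha)\subsetneq D(\alpha')$ for the other type $\alpha'$. Because $D\subseteq D^0$, the two types cannot both be excluded, so beliefs satisfying D1 always exist.

\subsection{Weak high state}

Define
\begin{align*}
\kH&=\frac{\theta-\aH}{\theta\aH(1-\sigma)}, &
\kL&=\frac{\theta-\aL}{\theta\aH-s\aL},\\
\kP&=\frac{\theta-\aL}{\theta(\bar\alpha-\sigma\aL)}, &
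\kappa^{H,\min}&=\frac{\theta-\aH}{\theta(\bar\alpha-\sigma\aH)},
\end{align*}
the last only when $\bar\alpha>\sigma\aH$. Since $\bar\alpha<\aH$, we have $\kP>\kL$.

\begin{theorem}[Equilibrium characterization]\label{thm:main}
Suppose Assumption~\ref{ass:main} holds and $\aH\le\theta$. Parts 1 and 2 hold in both games, whatever the off-path beliefs. Part 3 holds in the binary game.
\begin{enumerate}
\item \textbf{Pooling at rents.} If $\kappa<\kH$, taking rents in both states is the unique equilibrium rule. Revenue is $T(s)$.

\item \textbf{Separation.} If $\kH\le\kappa\le\kL$, there is an equilibrium in which the high type provides and the low type takes rents. Provision reveals $\aH$ and raises revenue in the same period from $T(s)$ to $T(\aH)$, that is, by the factor $(1-\kappa s)/(1-\kappa\aH)$.

\item \textbf{Pooling at provision.}
\begin{enumerate}
\item If $\kappa\ge\kL$, the low type weakly prefers to imitate a providing high type. If $\kappa>\kL$, no separating equilibrium exists.
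\item If $\kappa\ge\kP$, pooling at provision is an equilibrium, with revenue $T(\bar\alpha)$. This condition implies $\sigma\aH<\bar\alpha$ and $\kappa>\kappa^{H,\min}$.
\item If $q^H=q^L$ or $\delta=0$, the condition $\kappa\ge\kP$ is also necessary.
\item If $\sigma\aH>\bar\alpha$, pooling at provision is never an equilibrium.
\end{enumerate}
\end{enumerate}
Finally, $\kH<\kL$ and $\kL>1$. Hence parts 1 and 2 cover every $\kappa\in[0,1]$.
\end{theorem}

In parts 1 and 2, each type already earns the most that any belief would allow it. A deviation cannot buy a useful reputation, which is why $\delta$, $q^H$ and $q^L$ play no role.

\subsection{Strong high state}

The same proof covers $\aH>\theta$. The next result corresponds to Proposition~4.2 of MS.

\begin{proposition}[Strong high state]\label{prop:strong}
Suppose Assumption~\ref{ass:main} holds and $\aH>\theta$. If $\kappa\le\kL$, separation is an equilibrium of both games. In the binary game, no separating equilibrium exists if $\kappa>\kL$, and pooling at provision is an equilibrium if $\kappa\ge\kP$. The last condition is necessary when $q^H=q^L$ or $\delta=0$.
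\end{proposition}

\subsection{Robustness of equilibrium selection}

Part 2 of Theorem~\ref{thm:main} asserts existence. Whether separation is the only equilibrium depends on whether the elite has a reputation to protect.

\begin{corollary}[Uniqueness]\label{cor:unique}
In the binary game, suppose Assumption~\ref{ass:main} holds, $\aH\le\theta$ and $\kappa>\kH$. Then pooling at rents is not an equilibrium. If also $\kappa<\kL$, and either $q^H=q^L$ or $\delta=0$, then the separating rule of Theorem~\ref{thm:main} is the only equilibrium rule.
\end{corollary}

\begin{proposition}[Failure of uniqueness]\label{prop:example}
In the binary game, let
\begin{gather*}
\sigma=\tfrac1{19},\quad \aL=0.04,\quad \aH=0.94,\quad c=0.1,\quad \kappa=1,\\
q^L=0.8,\quad q^H=0.9,\quad \delta=0.9 .
\end{gather*}
The hypotheses of Corollary~4.2 of MS hold, including $\kH<\kappa<\kL$. Yet pooling at provision is an equilibrium.
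\end{proposition}

The low type provides at a current loss because it expects to be the high type soon, and rents would depress compliance at that point.

\section{Discussion}\label{sec:discussion}

\paragraph*{Relation to the original statement}
Theorem~\ref{thm:main} contains Proposition~4.1 of MS. That proposition also assumes $\aH>\underline\alpha=s+\frac c2(\theta-s)$, which is not needed here. Its pooling condition is $\sigma\aH\le\bar\alpha$ together with $\kappa\ge\max\{\kP,\kappa^{H,\min}\}$. By part~3(b), this reduces to $\kappa\ge\kP$. I read the reference in MS to the high type's pooling constraint through this explicit condition, since it is the low type's constraint that binds. The absence of pooling in the third region when $\sigma\aH>\bar\alpha$ is part~3(d). Pooling at rents is also excluded there, by Corollary~\ref{cor:unique}. At the single point $\kappa=\kL$ the low type is indifferent, so separation survives.

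\paragraph*{Interior allocations}
For $0<g<1$, equation~(18) of MS interpolates linearly between the revenues $T(s)$ and $T(p)$, and the resulting payoff is described as convex in $g$. That payoff is strictly concave when $\kappa>0$, $p>s$ and $\alpha<\theta$, so it does not justify the restriction to corners. I make no claim about this interpolation. The full game uses the revenue implied by the citizens' reports, which agrees with equation~(18) at both corners when the tax is at the Laffer rate. Lemma~\ref{lem:average} then handles interior allocations.

\paragraph*{Two neighboring statements}
The proof of Corollary~4.2 in MS treats the low type's stage-game constraint as necessary for pooling at provision. With persistent states, Lemma~4.1 there gives only sufficiency, and Proposition~\ref{prop:example} shows that the difference matters. Proposition~4.2 of MS states that pooling begins at $\kL$, whereas its proof requires $\kappa\ge\kP$. Proposition~\ref{prop:strong} uses the latter bound, which is necessary with independent states.

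\section{Conclusion}\label{sec:conclusion}

In the weak high state with $\kappa\in[0,1]$, the low type prefers rents within the period at every belief. The high type prefers provision at the correct belief once $\kappa$ passes $\kH$. Following these preferences gives each type its largest possible payoff in every period, and the equilibrium characterization follows. The dynamics matter for a different question, namely whether other equilibria exist alongside the separating one.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:average}}

\begin{proof}
By \eqref{eq:T}, the payoff is at most $[\alpha g+\theta(1-g)]\,T(\varphi)$, with equality exactly at the Laffer rate. Since
\[
1-\kappa\varphi=g(1-\kappa p)+(1-g)(1-\kappa s),
\]
we have $gT(\varphi)=\omega T(p)$ and $(1-g)T(\varphi)=(1-\omega)T(s)$. This gives \eqref{eq:average} and the claims about $\omega$. Clearing the positive denominators in $\alpha T(p)-\theta T(s)$ leaves $\alpha(1-\kappa s)-\theta(1-\kappa p)$, which is the expression in \eqref{eq:sign}.
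\end{proof}

\subsection{Proof of Proposition~\ref{prop:static}}

\begin{proof}
If $\alpha>s$, every Laffer rate is feasible, so the elite maximizes \eqref{eq:average} over $\omega\in[0,1]$. By \eqref{eq:sign}, its choice is determined by the sign of $\kappa\alpha\theta(1-\sigma)-(\theta-\alpha)$. This gives parts 1 and 2, with $\alpha\bar\kappa=(\theta-\alpha)/(\theta-s)\in[0,1)$ in part 2.

If $\alpha\le s$, replacing $g>0$ by $0$ at a fixed tax rate weakly raises $\varphi$, and hence revenue. It strictly raises $\alpha g+\theta(1-g)$. Revenue is positive at an optimum, so part 3 follows. The signs of the derivatives can be read from the second formula in \eqref{eq:kbar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Beliefs satisfy $p\le\aH$. By Lemma~\ref{lem:average}, type $\alpha$ therefore never earns more in a period than
\[
M(\alpha)=\max\{R,\ \alpha T(\aH)\}.
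\]
The elite cannot affect the states, so \emph{a rule that earns $M(\alpha_n)$ after every history is optimal}. By \eqref{eq:sign},
\[
\aH T(\aH)\ge R\iff\kappa\ge\kH,\qquad
\aL T(\aH)\le R\iff\kappa\le\kL .
\]

\emph{Part 1.} Here $\aL T(\aH)<\aH T(\aH)<R$, so $M=R$ for both types, and rents attain it. By Lemma~\ref{lem:average}, every other policy pays strictly less. No later period can make up the loss.

\emph{Part 2.} Here $M(\aL)=R$ and $M(\aH)=\aH T(\aH)$. The separating rule earns these amounts after every history, because provision reveals $\aH$.

\emph{The thresholds.} Using $s+\theta=1$,
\[
\kL-1=\frac{\theta\,(1-\aL-\aH)}{\theta\aH-s\aL}>0,
\]
because $\aL+\aH<s+\theta=1$. Likewise,
\[
\kL-\kH=\frac{\theta(\aH-\aL)(\aH-s)}{(\theta\aH-s\aL)(\theta-s)\aH}>0 .
\]
For $\kappa\in[0,1]$, the region $\kappa\ge\kL$ is thus empty. The remaining four arguments do not use this fact.

\emph{Part 3(a).} Under a separating rule, the posterior depends only on the current action, so a single deviation changes only the current payoff. If the high type provides, imitation changes the low type's payoff by $\aL T(\aH)-R$, which has the sign of $\kappa-\kL$. The reverse separating rule always fails, since $\aL T(\aL)<\theta T(s)=R$.

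\emph{Part 3(b).} By \eqref{eq:sign}, $\kappa\ge\kP$ means $\aL T(\bar\alpha)\ge R$. Let citizens hold the belief $\rho$ after every history. Actions then have no effect on beliefs, and provision pays each type at least $R$, so it is optimal. Both sets $D$ are empty, so D1 allows these beliefs. Also $\aH T(\bar\alpha)>R$, which by \eqref{eq:sign} reads $\kappa\theta(\bar\alpha-\sigma\aH)>\theta-\aH\ge0$. This gives the two implied inequalities.

\emph{Part 3(c).} If $q^H=q^L$, the next prior is $\rho$ whatever the elite does. If $\delta=0$, the next prior is irrelevant. In either case, pooling requires $\aL T(\bar\alpha)\ge R$ in period $0$.

\emph{Part 3(d).} Here $\bar\alpha<\sigma\aH\le s$. On the pooling path each type earns $\alpha T(\bar\alpha)\le\theta T(s)=R$, and the low type earns strictly less. The low type therefore gains by taking rents forever.
\end{proof}

\begin{remark}
In part 3(b), MS lets citizens attribute rents to the low type. No deviation from the pooling path pays under that convention either. Posteriors then never exceed $\rho$, so type $\alpha$ earns at most $\alpha T(\bar\alpha)$ per period, which the path attains. The constant beliefs used above make provision optimal off the path as well.
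\end{remark}

\subsection{Proof of Proposition~\ref{prop:strong}}

\begin{proof}
Now $\aH T(\aH)>\theta T(s)=R$ for every $\kappa$. The arguments for parts 2, 3(a) and 3(c), and for existence in part 3(b), make no use of $\aH\le\theta$. They apply unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:unique}}

\begin{proof}
Suppose both types take rents, and consider a deviation to provision. Then $D^0(\aL)\subseteq D(\aH)$. The first set is closed and omits $\aL$. The second is open in $[\aL,\aH]$ and contains $\aH$. An interval is connected, so the inclusion is strict, and D1 attributes provision to the high type. That type gains by providing once and taking rents afterwards.

Under the additional hypotheses, part 3(c) excludes pooling at provision, because $\kappa<\kL<\kP$. The proof of part 3(a) excludes reverse separation. One rule remains.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}

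\begin{proof}
We have $\theta=0.95$, $s=0.05$, $\underline\alpha=0.095$ and $\rho=8/9$. Also $\kappa\aH<1-c/2=0.95$ and $\kH=5/423<1<910/891=\kL$, so the hypotheses hold. Measure payoffs in units of $c/4$. Then $R=1$, $T(p)=1/(1-p)$, and a belief $\pi$ gives $p=0.04+0.9\pi$.

Let both types provide, and let citizens attribute rents to the low type. Every prior is at least $0.8$, so provision always meets a belief $p\ge0.76$. The high type's current payoff is at least $0.94/0.24>1$, and the low type's is at most $0.04/0.06<1$. For a deviation to rents, therefore, $D^0(\aH)=\emptyset$ and $D(\aL)=[\aL,\aH]$. These beliefs are the ones that D1 requires.

Consider taking rents once, after any history and in either state. The current gain is less than $1$. The next prior falls from at least $0.88$ to $0.8$, so the next $p$ falls from at least $0.832$ to $0.76$. All later priors fall too, since the updating map is increasing. The expected value of the next state is at least $0.76$. The discounted loss is therefore at least
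\[
0.9\times0.76\times\Bigl(\frac1{0.168}-\frac1{0.24}\Bigr)=\frac{171}{140}>1 .
\]
In a discounted decision problem with bounded payoffs, a stationary rule that no single deviation improves is optimal \citep{blackwell1965}. Applied to the elite's problem, whose state is the prior together with $\alpha_n$, this shows that provision is optimal after every history.
\end{proof}

\end{document}
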